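# Identifiability of Subgroup Causal Effects in Randomized Experiments When Missingness Depends on the Covariate, the Treatment and the Outcome

Claude

*Autonomous unpublished manuscript*

**Summary.** Whether a pretreatment covariate is recorded may depend on its own value, on the treatment and on the outcome. Ding and Geng gave a sufficient condition for identifying subgroup causal effects in this situation, for a binary covariate, a binary outcome and a logistic mechanism without interactions. We allow both variables to take values in general spaces. The log odds of missingness may be any function of the treatment and the outcome plus any function of the covariate. For a randomized experiment in which the treatment changes the missing rate in each subgroup, we prove a necessary and sufficient condition: the joint distribution is identifiable for every covariate distribution if and only if the covariate is uniformly harder to impute in one arm than in the other. No shadow variable, completeness condition, outcome model or external sample is required. We also give explicit sufficient conditions, a stability bound, and an observable sign pattern under which identification almost always fails. Finally, we show that randomization identifies the mechanism without interactions at almost every parameter value, for any numbers of categories.

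## 1. Introduction

Randomization identifies the overall effect of a treatment even when a baseline covariate is incomplete. The effects within subgroups defined by that covariate, however, can only be bounded unless the missing data mechanism is restricted [1, 2]. Ding and Geng [3] studied four restrictions for categorical data. Three of them remove one variable from the mechanism. The fourth keeps the covariate $X$, the treatment $T$ and the outcome $Y$ in a logistic model with main effects. Their Theorem 4 identifies this model for binary $X$ and $Y$, provided that one observable odds ratio lies between two others.

Later work has mainly developed the restrictions that remove a variable. Yang, Wang and Ding [4] removed the outcome and identified the joint distribution under completeness, which for categorical data requires $Y$ to have at least as many levels as $X$. Miao and Tchetgen Tchetgen [5] used a shadow variable that is excluded from the mechanism. Sun and Fu [6] removed the treatment and imposed parametric models. Zuo et al. [7] allowed all three variables to be incomplete, but still required the missingness of $X$ to be independent of $Y$ given $(T,X)$.

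Two results on additive mechanisms are closer to ours.

- The additive nonignorable model of Hirano et al. [8], extended by Sadinle and Reiter [9], is identified when the marginal distribution of the incomplete variable is known from an external source. We borrow the form of this model, but we have no external source.
- Sun et al. [10] identified a separable logistic mechanism from an instrument that is independent of the incomplete variable. A randomized treatment is such an instrument for $X$, so their model is ours with $Y$ absent. Their result does not carry over, because averaging over $Y$ destroys separability and conditioning on $Y$ destroys the independence of $T$ and $X$.

In fact, identification can fail once $Y$ enters the mechanism. Our main result, Theorem 1, characterizes the mechanisms for which it holds whatever the covariate distribution. It covers, for example, a continuous multivariate covariate with a binary outcome, where completeness is impossible. The characterization is a strict form of the "less noisy" order of information theory [11, 12].

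Sections 2 and 3 set out the assumptions and the mechanisms, and Section 4 states the theorems. Section 5 treats estimation and testing for categorical data. Section 6 revisits a clinical trial, and Section 7 discusses limitations. All proofs are in the Supporting Materials.

## 2. Notation and Assumptions

Let $T\in\{0,1\}$, and let $X$ and $Y$ take values in standard Borel spaces. Put $M=1$ if $X$ is missing and $M=0$ otherwise. Write $Y(t)$ and $M(t)$ for the potential values under treatment $t$, and $\nu$ for the distribution of $X$. For $N$ independent subjects we observe $(T,Y,M)$, and also $X$ when $M=0$.

**Assumption 1** (Consistency). $Y=Y(T)$ and $M=M(T)$.

**Assumption 2** (Latent ignorability). $T\perp\!\!\!\perp\{Y(1),Y(0),M(1),M(0)\}\mid X$.

**Assumption 3** (Complete randomization). $T\perp\!\!\!\perp\{Y(1),Y(0),M(1),M(0),X\}$.

**Assumption 4** (Positivity). $0<P(T=1\mid X)<1$. Given $T=t$ and $X=x$, the outcome has a strictly positive, jointly measurable density $f_t(y\mid x)$ with respect to a $\sigma$-finite measure $\mu$.

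Assumptions 1 and 4 hold throughout. Assumption 3 implies Assumption 2, and under either one $f_t(\cdot\mid x)$ is the density of $Y(t)$ in subgroup $x$. The pair $(f_0,f_1)$ therefore determines every subgroup causal effect $CE_x$, such as a risk difference, a risk ratio or an odds ratio. Assumption 2 places no restriction on the joint distribution of $(T,X,Y,M)$. Assumption 3 restricts it only through $T\perp\!\!\!\perp X$.

Two joint distributions that satisfy the stated assumptions and mechanism are *equivalent* if they give the same distribution of the observed data. A quantity is *identifiable* at $P$ if it is the same for all distributions equivalent to $P$. Densities are compared up to null sets.

For categorical data, $X$ has $J\ge2$ levels of positive probability and $Y$ has $K\ge2$ levels. We write $p_{xym|t}=P(X=x,Y=y,M=m\mid T=t)$, and a subscript $+$ denotes summation. The observable probabilities are $p_{xy0|t}$ and $p_{+y1|t}$.

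## 3. Missing Data Mechanisms

We keep the numbering of [3]. Mechanisms 1, 2 and 3 remove $X$, $Y$ and $T$, respectively, from
$$\pi(t,x,y)=P(M=1\mid T=t,X=x,Y=y),$$
and mechanism 5 is unrestricted. We study the general form of mechanism 4 and a larger mechanism 6:
$$
\begin{aligned}
M_4:&\quad \operatorname{logit}\pi(t,x,y)=\beta_Tt+\gamma(y)+\beta(x),\\
M_6:&\quad \operatorname{logit}\pi(t,x,y)=\alpha(t,y)+\beta(x).
\end{aligned}
$$
The functions $\alpha$, $\beta$ and $\gamma$ are unknown and measurable. They are bounded unless we say otherwise. Mechanism 6 contains mechanism 4 and the ignorable mechanism 1. It requires only that the odds ratios between $M$ and $X$ do not vary with $(T,Y)$.

Define
$$
k_t(y\mid x)=f_t(y\mid x)\,\pi(t,x,y),\qquad 
\Delta(x)=\int\{k_1(y\mid x)-k_0(y\mid x)\}\,\mu(dy).
$$
Thus $k_t$ is the density of the event that the outcome is $y$ and the covariate is missing. The function $\Delta(x)$ is the effect of the treatment on the missing rate in subgroup $x$.

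Suppose that $X$ had distribution $\lambda$, and let $h$ be a bounded function. In arm $t$, the best imputation of a missing $h(X)$ and its mean squared error are
$$
\bar h_t(y)=\frac{\int k_t(y\mid x)h(x)\,\lambda(dx)}{\int k_t(y\mid x)\,\lambda(dx)},\qquad
V_t(\lambda,h)=\iint\{h(x)-\bar h_t(y)\}^2k_t(y\mid x)\,\mu(dy)\lambda(dx).
$$
Subjects whose covariate is observed contribute no error.

**Definition 1.** The arms are *ordered* if, for one fixed labelling of them,
$$V_1(\lambda,h)>V_0(\lambda,h)$$
for every distribution $\lambda$ and every bounded $h$ that is not $\lambda$-almost surely constant.

This is a property of $(k_0,k_1)$ and does not involve $\nu$. If $h$ is a density with respect to $\lambda$, then $\operatorname{var}_\lambda(h)-V_t(\lambda,h)$ is the $\chi^2$ divergence between the observed distributions in arm $t$ generated by $h\lambda$ and by $\lambda$. Definition 1 is thus a strict version of the less noisy order of Körner and Marton [11], in the $\chi^2$ form due to Makur and Polyanskiy [12].

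## 4. Identifiability of Causal Effects

**Theorem 1.** Consider mechanism 6 under Assumption 3. Fix $f_0,f_1,\alpha,\beta$, and suppose that $\Delta(x)\ne0$ for every $x$. The following statements are equivalent:

(1) the joint distribution of $(T,X,Y,M)$ is identifiable for every covariate distribution $\nu$;

(2) the subgroup outcome distributions $(f_0,f_1)$ are identifiable for every $\nu$;

(3) the arms are ordered.

Statement (3) implies (1) and (2) without the condition on $\Delta$.

The functions $f_0,f_1,\alpha,\beta$ are fixed only as the true values. They are unknown to the analyst, and the competing distributions need not have ordered arms. Hence a fitted distribution that reproduces the observed distribution and has ordered arms is the only solution.

The next theorem gives conditions that are easier to check. The labels of the arms may be exchanged in it. We write $P_t$ for the distribution of $(X,Y,M)$ in arm $t$, $P_t^{\rm obs}$ for the observed distribution in that arm, and $\|\cdot\|$ for the total variation norm.

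**Theorem 2.** Consider mechanism 6 under Assumption 3.

(1) Suppose that there are a Markov kernel $R$ on the outcome space and a function $\kappa>0$ such that, for $\nu$-almost every $x$,
$$
k_1(y'\mid x)\,\mu(dy')=\int k_0(y\mid x)R(y,dy')\,\mu(dy)+\kappa(y'\mid x)\,\mu(dy'). \tag{1}
$$
This holds in particular if $k_1>k_0$. Then the joint distribution is identifiable. The conclusion remains true in the larger model where $\beta$ is unrestricted and $\alpha$ satisfies only $E\exp\{2|\alpha(T,Y)|\}<\infty$.

(2) Suppose that $k_1\ge(1+\eta)k_0$ under $P$, where $0<\eta\le1$. Let $P'$ be any distribution in the model, and let $\alpha,\beta,\alpha',\beta'$ be bounded in absolute value by $L$. Then, for a constant $c_L$ that depends only on $L$,
$$
\max_t\|P'_t-P_t\|\le c_L\Big(\eta^{-1}\max_t\|P_t'^{\rm obs}-P_t^{\rm obs}\|\Big)^{1/2}.
$$

(3) For categorical data, $k_1>k_0$ follows from the observable condition
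$$
\frac{p_{+y1|1}}{p_{+y1|0}}>\max_{x,x'}\frac{p_{xy0|1}\,p_{x'y0|0}}{p_{xy0|0}\,p_{x'y0|1}}\qquad\text{for every }y.
$$

Condition (1) is a garbling condition in the sense of Blackwell [13]. Its simplest case, $k_1>k_0$, reads
$$\frac{\pi(1,x,y)}{\pi(0,x,y)}>\frac{f_0(y\mid x)}{f_1(y\mid x)}.$$
It asks that the treatment raise the chance of missingness by a larger factor than it lowers the density of any outcome value. It needs no association between $X$ and $Y$, and it permits a null treatment effect.

Identification by completeness typically leads to an ill-posed inverse problem [4]. By part (2), the joint distribution here depends continuously on the observed one, without smoothness conditions and in any dimension.

For categorical data we can say more about a single $\nu$. Under Assumption 3, the observable differences
$$d_x=p_{x+0|0}-p_{x+0|1}$$
equal $\nu(x)\Delta(x)$. For $\beta\in\mathbb R^J$, define
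$$
\Psi(\beta)=\sum_{t=0}^1(2t-1)\sum_yp_{+y1|t}\log\Big(\sum_xp_{xy0|t}e^{\beta_x}\Big)-\sum_xd_x\beta_x .
$$
Adding a constant to $\beta$ leaves $\Psi$ unchanged, so we regard $\beta$ modulo constants. We call $P$ *regular* if the Hessian of $\Psi$ at the true $\beta$ is nonsingular on this $(J-1)$-dimensional space. That Hessian is the quadratic form $h\mapsto V_1(\nu,h)-V_0(\nu,h)$, so ordered arms imply regularity.

**Theorem 3.** Consider mechanism 6 under Assumption 3, with categorical data.

(1) The distributions that reproduce a strictly positive observed table correspond one to one to the critical points of $\Psi$, through
$$
p_{xy1|t}=p_{+y1|t}\,\frac{p_{xy0|t}e^{\beta_x}}{\sum_{x'}p_{x'y0|t}e^{\beta_{x'}}}. \tag{2}
$$

(2) Every strictly positive table with all $d_x>0$ is reproduced by some distribution in the model. If such a distribution has $V_1(\nu,h)<V_0(\nu,h)$ for some $h$, then $(f_0,f_1)$ is not identifiable. The case in which all $d_x<0$ is symmetric.

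(3) Suppose that the $d_x$ are nonzero and take both signs. Then $(f_0,f_1)$ is not identifiable at any regular $P$. For fixed $f_0,f_1,\alpha,\beta$ with this sign pattern, $P$ is regular for Lebesgue almost every $\nu$.

(4) Let $g(t,x,y)$ be any known function that is not of the form $\alpha(t,y)+\beta(x)$. If a term $\theta g$ with unknown $\theta$ is added to the logit, then no regular $P$ from mechanism 6 is identifiable in the enlarged model.

Part (4) shows that no further term can be added to mechanism 6. Part (3) shows that the treatment must, outside a null set, move the missing rate in the same direction in all subgroups. Counting parameters or inspecting the Hessian would not reveal this, because a regular solution is locally unique. The two solutions can even have opposite signs of the causal effects.

**Example 1.** Let $X$ and $Y$ be binary. The table gives probabilities within each arm in units of $1/45$. Pairs refer to $X=0$ and $X=1$.

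| $(t,y)$ | $X$ observed | $X$ missing | First allocation | Second allocation |
|---|---|---|---|---|
| $(1,0)$ | $(1,2)$ | $20$ | $(4,16)$ | $(10,10)$ |
| $(1,1)$ | $(8,4)$ | $10$ | $(5,5)$ | $(8,2)$ |
| $(0,0)$ | $(4,8)$ | $10$ | $(2,8)$ | $(5,5)$ |
| $(0,1)$ | $(2,1)$ | $20$ | $(10,10)$ | $(16,4)$ |

Under the first allocation of the missing values, the odds ratio between $M$ and $X$ is $2$ in every row, and both arms have subgroup sizes $(18,27)$. Under the second, it is $1/2$, and both arms have sizes $(27,18)$. Both therefore satisfy mechanism 6 and $T\perp\!\!\!\perp X$. The subgroup risk differences are $(1/18,-2/27)$ under the first and $(-2/27,1/18)$ under the second.

Randomization is essential for mechanism 6. Under Assumption 2 alone, (2) gives an equivalent distribution for every $\beta$. For the smaller mechanism 4, the last theorem compares the two designs. "Almost every" refers to Lebesgue measure on the parameter space of the design in question.

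**Theorem 4.** Consider mechanism 4 with categorical data.

(1) Under Assumption 3, the joint distribution is identifiable at almost every parameter value, for all $J,K\ge2$.

(2) Under Assumption 2, let $A_t$ be the $K\times J$ matrix with $(y,x)$ element $p_{xy0|t}/p_{+y1|t}$. The equivalent distributions correspond one to one to the positive vectors $b$, up to scale, such that
$$A_0b=aA_1b\quad\text{for some }a>0. \tag{3}$$

(3) Under Assumption 2, the joint distribution is identifiable at almost every parameter value if $K>J$, and at none if $K<J$. If $K=J$, then for each $n=1,\dots,J$ there is a nonempty open set of parameter values with exactly $n$ equivalent distributions.

For $J=K=2$, equation (3) is the quadratic equation behind Theorem 4 of [3]. Part (1) shows that a randomized experiment needs neither their odds ratio condition nor ordered arms outside a null set, and that a binary outcome suffices for any number of subgroups.

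## 5. Computational Details and Hypothesis Testing Problems

For categorical data, replace the probabilities in $\Psi$ by sample proportions, find a critical point, and fill in the table by (2). This is a problem in $J-1$ variables. When all $d_x>0$, a critical point can be found by minimizing $\Psi$.

**Corollary 1.** Consider mechanism 6 under Assumption 3, with categorical data, ordered arms and all $d_x\ne0$. With probability tending to one, the sample version of $\Psi$ has exactly one critical point, and (2) gives the maximum likelihood estimator of the joint distribution. This estimator is $\sqrt N$-consistent and asymptotically normal.

Mechanism 6 can thus serve as the alternative in two Wald tests. Ignorability is the hypothesis that $\beta$ is constant, with $J-1$ degrees of freedom. Mechanism 4 is the hypothesis that $\alpha(1,y)-\alpha(0,y)$ is constant, with $K-1$ degrees of freedom.

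## 6. Application to a Randomized Clinical Trial

In the defibrillator trial analyzed in [2, 3], $X$ is inducibility and $Y$ is death. The covariate is missing for 477 of 489 controls and for 159 of 742 treated patients. The complete-case cell $(t,x,y)=(0,0,1)$ is empty, and for this illustration we replace its count by $1/2$.

With the counts reported in [3] and $b=e^{\beta_1-\beta_0}$, the equation for a critical point is
$$
\frac1{742}\Big(210+\frac{136\cdot190b}{311+190b}+\frac{23\cdot20b}{62+20b}\Big)
=\frac1{489.5}\Big(8+\frac{382\cdot6b}{4+6b}+\frac{95\cdot2b}{0.5+2b}\Big).
$$
It has a root $b\approx0.228$. At this root, $k_0/k_1>3$ in all four cells. By Theorem 2 with the arms exchanged, there is no other positive root.

The fitted causal risk ratios are about $0.30$ for inducible patients and $1.10$ for the others. The values obtained in [3] under mechanism 2 were $0.301$ and $1.279$. Our figures rest on only 12 complete controls and on the added half count, so they illustrate the uniqueness check and should not be read as clinical evidence.

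## 7. Discussion

Under an additive mechanism, two randomized arms can replace an external sample, although the covariate is nonignorably missing in both. What is needed is that one arm be more informative about the covariate than the other. This is plausible when the covariate is measured routinely in one arm and only occasionally in the other.

The results have four limitations. First, additivity is a substantive assumption, and by Theorem 3(2) a positive table whose $d_x$ share a sign cannot refute it. Our proofs also use the logit link.

Second, the necessity in Theorem 1 concerns identification for all covariate distributions and assumes that $\Delta$ never vanishes. For a single covariate distribution, the exact criterion is the equation system in Lemma 1 below, which becomes Theorem 3(1) for categorical data.

Third, a vector covariate is treated as either fully observed or fully missing.

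Fourth, for continuous covariates we have proved identification and stability, but we have not constructed an estimator.

---

# Supporting Materials

## Proofs of the Theorems

Lemmas 1 to 4 concern mechanism 6 under Assumption 3. We use "a.e." for "almost everywhere" or "almost every".

**Lemma 1.** A distribution $P'$ is equivalent to $P$ if and only if $dP'/dP$ equals $1$ on $\{M=0\}$ and $C_T(Y)/h(X)$ on $\{M=1\}$, where $C_0,C_1,h$ are bounded away from zero and infinity and satisfy
$$
C_t(y)\int\frac{k_t(y\mid x)}{h(x)}\,\nu(dx)=\int k_t(y\mid x)\,\nu(dx)\qquad(\mu\text{-a.e. }y,\ t=0,1), \tag{A.1}
$$
$$
\Delta(x)h(x)=\int k_1(y\mid x)C_1(y)\,\mu(dy)-\int k_0(y\mid x)C_0(y)\,\mu(dy)\qquad(\nu\text{-a.e. }x). \tag{A.2}
$$
Moreover, $P'=P$ if and only if $h$ is $\nu$-a.e. constant. The same statements hold in the model with unbounded $\alpha$ and $\beta$, with $C_t$ and $h$ required only to be positive and finite.

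*Proof.* Under mechanism 6, the measure of $(T,X,Y)$ on $\{M=1\}$ is $e^{\alpha+\beta}$ times its measure on $\{M=0\}$. An equivalent $P'$ agrees with $P$ on $\{M=0\}$. Its density therefore has the stated form, with $C_t=e^{\alpha'(t,\cdot)-\alpha(t,\cdot)}$ and $h=e^{\beta-\beta'}$.

For any measure $P'$ of that form, (A.1) says that $(T,Y)$ has the same measure on $\{M=1\}$ as under $P$. In that case $P'$ is a probability measure with the same observed distribution as $P$. It satisfies Assumption 4, and it satisfies mechanism 6 with functions $\alpha+\log C_t$ and $\beta-\log h$. Under $P'$, the $\nu$-density of $X$ given $T=t$ is
$$1-\int k_t\,d\mu+h^{-1}\int k_tC_t\,d\mu ,$$
which is finite a.e. So (A.2) is exactly the condition $T\perp\!\!\!\perp X$ under $P'$.

If $h$ is constant, (A.1) gives $C_t=h$, and $P'=P$. If $P'=P$, then $C_t(y)=h(x)$ for $(\nu\times\mu)$-a.e. $(x,y)$, because $k_t>0$. Hence $h$ is constant. $\square$

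For a distribution $\lambda$ and bounded functions $g$ and $h$, define the bounded function
$$
H_\lambda h(x)=\Delta(x)h(x)-\int k_1(y\mid x)\bar h_1(y)\,\mu(dy)+\int k_0(y\mid x)\bar h_0(y)\,\mu(dy),
$$
and put
$$
Q_\lambda(g,h)=\int g\,H_\lambda h\,d\lambda
=\int\Delta gh\,d\lambda-\sum_{t=0}^1(2t-1)\int\frac{\int k_tg\,d\lambda\,\int k_th\,d\lambda}{\int k_t\,d\lambda}\,d\mu. \tag{A.3}
$$
Then $H_\lambda1=0$, the bilinear form $Q_\lambda$ is symmetric, and $Q_\lambda(h,h)=V_1(\lambda,h)-V_0(\lambda,h)$.

**Lemma 2.** The joint distribution is identifiable for every $\nu$ if and only if, for every $\lambda$, each bounded $h$ with $H_\lambda h=0$ $\lambda$-a.e. is $\lambda$-a.e. constant.

*Proof.* Suppose that identification fails at $\nu$, and take $C_t$ and a nonconstant $h$ from Lemma 1. Multiply them by a common constant so that $\lambda=h^{-1}\nu$ is a probability measure. In terms of this $\lambda$, equation (A.1) says that $C_t=\bar h_t$. Equation (A.2) then says that $H_\lambda h=0$.

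Conversely, let $H_\lambda h=0$ with $h$ bounded and nonconstant. After adding a constant and rescaling, we may assume that $\inf h>0$ and $\int h\,d\lambda=1$. Then $\nu=h\lambda$ and $C_t=\bar h_t$ satisfy (A.1) and (A.2), so identification fails at $\nu$. $\square$

**Lemma 3.** Suppose that $\Delta(x)\ne0$ for some $x$. If $P'$ is equivalent to $P$ and has the same $(f_0,f_1)$, then $P'=P$.

*Proof.* Let $\rho=d\nu'/d\nu$. By hypothesis, the density of the distribution of $(T,X,Y)$ under $P'$ with respect to that under $P$ is $\rho(x)$. By Lemma 1 it is also $1+\pi(C_t/h-1)$. Since $1/\pi=1+e^{-\alpha-\beta}$, we obtain
$$
C_t(y)=h(x)\rho(x)+h(x)\{\rho(x)-1\}e^{-\beta(x)}\,e^{-\alpha(t,y)}\qquad\text{a.e.}
$$
The function $\alpha$ is not a.e. constant in $(t,y)$, for otherwise $\Delta\equiv0$. Thus $1$ and $e^{-\alpha}$ are linearly independent. The left side does not depend on $x$, so $h(\rho-1)e^{-\beta}$ is $\nu$-a.e. constant. In particular, $\rho-1$ has a constant sign. As $\int\rho\,d\nu=1$, we get $\rho=1$. Then $C_t(y)=h(x)$ a.e., and $P'=P$. $\square$

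**Lemma 4.** Let $S$ be a finite set of at least two covariate values on which $\Delta\neq0$, and let $x_0\in S$. There is a $\lambda$ with support $S$ such that $Q_\lambda$ is nonsingular on $\mathbb R^S$ modulo constants and has exactly $\#\{x\in S\setminus\{x_0\}:\Delta(x)>0\}$ positive eigenvalues.

*Proof.* Let $\lambda_s$ put mass $s$ on each point of $S\setminus\{x_0\}$ and the remaining mass on $x_0$. Represent functions modulo constants by requiring $h(x_0)=0$. Write $\ell_t(y)=\sum_{x\in S\setminus\{x_0\}}k_t(y\mid x)$, which is $\mu$-integrable. Then
$$
\frac1s\,\frac{(\int k_th\,d\lambda_s)^2}{\int k_t\,d\lambda_s}\le\|h\|_\infty^2\,\ell_t(y)\,\frac{s\,\ell_t(y)}{\int k_t\,d\lambda_s}.
$$
The last fraction is at most one. It tends to zero as $s\to0$, because $k_t(y\mid x_0)>0$. By (A.3) and dominated convergence,
$$
s^{-1}Q_{\lambda_s}(h,h)\longrightarrow\sum_{x\in S\setminus\{x_0\}}\Delta(x)h(x)^2 .
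$$
The limit is a nonsingular diagonal form, so $Q_{\lambda_s}$ has the same signature for small $s$. $\square$

*Proof of Theorem 1.* Suppose that the arms are ordered. If $H_\lambda h=0$, then $Q_\lambda(h,h)=0$, so $h$ is constant. Lemma 2 gives (1), and (1) clearly implies (2). Neither step uses the condition on $\Delta$. Lemma 3 shows that (2) implies (1). It remains to deduce (3) from (1).

*Step 1: finite supports.* Let $S$ be a finite set with at least two points. By Lemma 2, $Q_\lambda$ is nonsingular modulo constants for every $\lambda$ with support $S$. These $\lambda$ form a connected set. The form $Q_\lambda$ is continuous on this set, by dominated convergence in (A.3). Its number of positive eigenvalues is therefore constant.

By Lemma 4, $\#\{x\in S\setminus\{x_0\}:\Delta(x)>0\}$ does not depend on $x_0$. Hence $\Delta$ has one sign on $S$. Since $S$ is arbitrary, $\Delta$ has one sign everywhere. Label the arms so that $\Delta>0$. Lemma 4 and the constancy of the signature now show that $Q_\lambda(h,h)\ge0$ for every finitely supported $\lambda$. For a one-point support this is trivial.

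*Step 2: general supports.* Fix $\lambda$ and a bounded $h$. Let $\lambda_n$ be the empirical distribution of $n$ independent draws from $\lambda$. For $g\in\{1,h\}$ and $\mu$-a.e. $y$, the law of large numbers in mean gives
$$E\Big|\int k_t(y\mid x)g(x)\,(\lambda_n-\lambda)(dx)\Big|\longrightarrow0 .$$
This expectation is at most $2\|g\|_\infty\int k_t\,d\lambda$, which is $\mu$-integrable. So its integral over $y$ also tends to zero. The map $(u,v)\mapsto u^2/v$ is Lipschitz on the cone $\{v>0,\ |u|\le\|h\|_\infty v\}$. It follows from (A.3) that $Q_{\lambda_n}(h,h)\to Q_\lambda(h,h)$ in mean. By Step 1, $Q_\lambda(h,h)\ge0$.

*Step 3: strictness.* Suppose that $Q_\lambda(h,h)=0$. The Cauchy–Schwarz inequality for the nonnegative form $Q_\lambda$ gives $Q_\lambda(g,h)=0$ for all bounded $g$. Taking $g=H_\lambda h$ shows that $H_\lambda h=0$ $\lambda$-a.e. By Lemma 2, $h$ is constant. Thus the arms are ordered. $\square$

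*Proof of Theorem 2.* (1) If $k_1>k_0$, then (1) holds with $R$ the identity kernel and $\kappa=k_1-k_0$.

In general, let $P'$ be equivalent to $P$, with $C_t$ and $h$ as in Lemma 1. The distribution of $(T,Y)$ is common to $P$ and $P'$. Hence the Cauchy–Schwarz inequality and the moment condition on $\alpha$ and $\alpha'$ give
$$I=\iint k_1C_1\,d\mu\,d\nu<\infty .$$
Define the measures
$$
\Gamma(dx,dy,dy')=\nu(dx)\,k_0(y\mid x)\,\mu(dy)\,R(y,dy'),\qquad
\Lambda(dx,dy')=\nu(dx)\,\kappa(y'\mid x)\,\mu(dy').
$$
In the integrals below, $h$ is evaluated at $x$, $C_0$ at $y$, and $C_1$ at $y'$. We compute $I$ in three ways.

First, (1) gives
$$I=\int C_1\,d\Gamma+\int C_1\,d\Lambda. \tag{A.4}$$

Second, (1) gives $\Delta=\int\kappa\,d\mu$. Moving the last term of (A.2) to the left and integrating over $x$, we get
$$I=\int C_0\,d\Gamma+\int h\,d\Lambda. \tag{A.5}$$

Third, multiply (A.1) for $t=1$ by $C_1$ and integrate. Using (1), we get
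$$
I=\int\frac{C_1^2}{h}\,d\Gamma+\int\frac{C_1^2}{h}\,d\Lambda=\int\frac{C_1^2}{C_0}\,d\Gamma+\int\frac{C_1^2}{h}\,d\Lambda. \tag{A.6}
$$
The last equality follows by integrating first over $x$ and applying (A.1) for $t=0$. This is valid because $R$ does not depend on $x$.

Adding (A.5) and (A.6) and subtracting twice (A.4) yields
$$
\int\frac{(C_1-C_0)^2}{C_0}\,d\Gamma+\int\frac{(C_1-h)^2}{h}\,d\Lambda=0 .
$$
Since $\kappa>0$, we have $C_1(y')=h(x)$ for $(\nu\times\mu)$-a.e. $(x,y')$. So $h$ is constant, and $P'=P$.

(2) Put $\varepsilon=\max_t\|P_t'^{\rm obs}-P_t^{\rm obs}\|\le2$. All constants in $O(\cdot)$ depend only on $L$. Let $p_t$ and $m_t$ be the measures of $(X,Y)$ in arm $t$ on $\{M=0\}$ and $\{M=1\}$, and define $p_t'$ and $m_t'$ likewise. Put
$$C_t=e^{\alpha'(t,\cdot)-\alpha(t,\cdot)},\qquad h=e^{\beta-\beta'},\qquad \delta_t=(C_t/h-1)\,m_t .$$
The functions $C_t$ and $h$ lie between $e^{-2L}$ and $e^{2L}$. We have three bounds:

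- The measure $\delta_t-(m_t'-m_t)=e^{\alpha'+\beta'}(p_t-p_t')$ has norm $O(\varepsilon)$.
- The $Y$-marginal of $m'_t-m_t$ has norm at most $\varepsilon$.
- By randomization, $(m_1'-m_1)-(m_0'-m_0)$ has the same $X$-marginal as $(p_0'-p_0)-(p_1'-p_1)$. This marginal has norm at most $2\varepsilon$.

Thus the $Y$-marginals of $\delta_0$ and $\delta_1$, and the $X$-marginal of $\delta_1-\delta_0$, have norm $O(\varepsilon)$.

Comparing the coefficients of $m_0$ and $m_1$ verifies the identity
$$
\int\frac{(C_1-C_0)^2}{C_0}\,dm_0+\int\frac{(C_1-h)^2}{h}\,d(m_1-m_0)
=\int C_1\,d\delta_1-\int\frac{C_1^2}{C_0}\,d\delta_0-\int h\,d(\delta_1-\delta_0).
$$
The right side is $O(\varepsilon)$. Both terms on the left are nonnegative, and $m_1-m_0\ge(\eta/2)m_t$ for $t=0,1$. Using $(C_0-h)^2\le2(C_0-C_1)^2+2(C_1-h)^2$, we obtain $\int(C_t-h)^2\,dm_t=O(\varepsilon/\eta)$ for both $t$. The Cauchy–Schwarz inequality gives $\|\delta_t\|=O\{(\varepsilon/\eta)^{1/2}\}$. Finally,
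$$\|P_t'-P_t\|=\|p'_t-p_t\|+\|m'_t-m_t\|\le\|\delta_t\|+O(\varepsilon)=O\{(\varepsilon/\eta)^{1/2}\}.$$

(3) Fix $y$. By randomization and mechanism 6,
$$
\frac{k_1(y\mid x)}{k_0(y\mid x)}=\frac{p_{xy1|1}}{p_{xy1|0}}=e^{\alpha(1,y)-\alpha(0,y)}\,\frac{p_{xy0|1}}{p_{xy0|0}} .
$$
The maximum of this ratio over $x$ is at least $p_{+y1|1}/p_{+y1|0}$. The maximum divided by the minimum is the right side of the stated condition. So the minimum exceeds one. $\square$

*Proof of Theorem 3.* (1) Mechanism 6 says that $p_{xy1|t}=p_{xy0|t}e^{\alpha(t,y)+\beta_x}$. Given $\beta$, matching $p_{+y1|t}$ determines $\alpha$ and gives (2). Vectors $\beta$ that differ modulo constants give different tables. For the table (2),
$$
\frac{\partial\Psi}{\partial\beta_x}=p_{x+1|1}-p_{x+1|0}-d_x=P(X=x\mid T=1)-P(X=x\mid T=0).
$$
So $T\perp\!\!\!\perp X$ holds exactly at the critical points. At such a point, the second derivative in direction $h$ is
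$$\sum_t(2t-1)\sum_yp_{+y1|t}\operatorname{var}\{h(X)\mid T=t,Y=y,M=1\}=Q_\nu(h,h).$$

(2) Each logarithm in $\Psi$ equals $\max_x\beta_x+O(1)$, uniformly in $\beta$. Also $\sum_xd_x=p_{++1|1}-p_{++1|0}$. Hence
$$\Psi(\beta)=\sum_xd_x\Big(\max_{x'}\beta_{x'}-\beta_x\Big)+O(1).$$
If all $d_x>0$, this tends to infinity as $\beta\to\infty$ modulo constants. So $\Psi$ has a minimizer, which is a critical point.

A critical point with $Q_\nu(h,h)<0$ for some $h$ is not a minimizer. In that case there are two distinct equivalent distributions. By Lemma 3 they have different $(f_0,f_1)$.

(3) We use three properties of the Brouwer degree at zero [14, Chapter 1]. It is invariant under homotopies that have no zero on the boundary. It vanishes for a map without zeros. It equals $\pm1$ for a map whose only zero has a nonsingular derivative.

Let $\Sigma=\{b\in\mathbb R^J:b\ge0,\ \sum_xb_x=1\}$, and put $F(b)=\nabla\Psi(\log b)$ on its interior. Explicitly,
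$$
F_x(b)=b_x\sum_t(2t-1)\sum_y\frac{p_{+y1|t}\,p_{xy0|t}}{\sum_{x'}p_{x'y0|t}\,b_{x'}}-d_x. \tag{A.7}
$$
This formula extends $F$ continuously to $\Sigma$. Its values lie in the $(J-1)$-dimensional space of vectors with sum zero.

The map $G(b)=d_+b-d$ takes values in the same space. When $b_x=0$, we have $F_x(b)=G_x(b)=-d_x\ne0$. So the linear homotopy between $F$ and $G$ has no zero on the boundary, and the two maps have the same degree.

The vector $d$ has entries of both signs and $d_+b$ does not, so $G$ has no zero. The degree of $F$ is therefore zero. At a regular $P$, the true $b$ is a zero of $F$ with nonsingular derivative, so it cannot be the only zero. Any other zero is interior. Part (1) and Lemma 3 show that $(f_0,f_1)$ is not identifiable.

By (A.3), the determinant of $Q_\nu$ modulo constants is a rational function of $\nu$. By Lemma 4 it is not identically zero. So it is nonzero for almost every $\nu$.

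(4) Replace $p_{xy0|t}$ by $p_{xy0|t}e^{\theta g(t,x,y)}$ in (2) and inside the logarithms of $\Psi$, leaving $d$ unchanged. As in part (1), a critical point gives an equivalent distribution whose logit has the form $\alpha+\beta+\theta g$. At a regular $P$, the implicit function theorem gives a critical point for every small $\theta$. For $\theta\ne0$ the logit is not of the form required by mechanism 6, so this distribution differs from $P$. $\square$

*Proof of Theorem 4.* We first prove (2) and the cases $K\le J$ of (3). We then prove the two statements about almost every parameter value together.

*Part (2).* Put $a=e^{\beta_T}$, $b_x=e^{\beta(x)}$ and $c_y=e^{\gamma(y)}$. Under Assumption 2 the only constraints are
$$p_{+y1|t}=a^tc_y\sum_xp_{xy0|t}b_x,\qquad\text{that is,}\qquad a^tc_y(A_tb)_y=1 .$$
They hold if and only if (3) holds and $c_y=1/(A_0b)_y$. The ray through $b$ determines $a$ and the products $b_xc_y$, and hence the distribution. Different rays give different distributions.

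*The case $K<J$.* Let $(a,b)$ be the true values. If the kernel of $A_0-aA_1$ has dimension at least two, it contains other positive rays near $b$. Otherwise $K=J-1$ and this matrix has full row rank. For $a'$ near $a$, the kernel of $A_0-a'A_1$ is then spanned by its vector of signed maximal minors. That vector is continuous in $a'$, so the kernel contains a positive vector. Each such $a'\neq a$ gives a different distribution.

*The case $K=J$.* Choose a basis of $\mathbb R^J$ in which $n$ vectors are positive and each of the others has entries of both signs. Let $S$ have these eigenvectors, with distinct eigenvalues close to one. Take an invertible $A_1$ with positive entries, and put $A_0=A_1S$. The entries of $A_0$ are positive if the eigenvalues are close enough to one.

Any two positive matrices arise from an observed table: take $p_{+y1|t}$ constant in $y$, and normalize each arm. For this table, (3) is $Sb=ab$, which has exactly $n$ positive solutions up to scale. By the argument for part (2), the table belongs to the model. Simple real eigenvalues and their eigenvectors vary continuously, so the count is $n$ for all nearby tables. The parameter values that produce these tables form a nonempty open set.

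*Part (1) and the case $K>J$.* Write $m_{txy}=p_{xy1|t}$. Let $\mathcal R$ be the set of arrays $r_{txy}=a^tb_xc_y$ with positive factors. It is semialgebraic of dimension $J+K$. If identification fails, then some $r\in\mathcal R$ with $r\not\equiv1$, namely the ratio of the two odds of missingness, satisfies
$$\sum_xm_{txy}(r_{txy}-1)=0\qquad\text{for all }t,y. \tag{A.8}$$
Under Assumption 3 it also satisfies
$$\sum_{t,y}(2t-1)\,m_{txy}(r_{txy}-1)=0\qquad\text{for all }x. \tag{A.9}$$
We show that the positive arrays $m$ for which such an $r$ exists form a null set in $\mathbb R^{2JK}$.

We use two facts about semialgebraic sets [15]. A family whose base has dimension at most $u$ and whose fibres have dimension at most $v$ has dimension at most $u+v$. Projection does not increase dimension. For fixed $r$, the equations are linear in $m$. So it suffices to split the relevant $r$ into finitely many semialgebraic sets, on each of which the rank of the equations exceeds the dimension of the set.

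If $b$ were constant, (A.8) would force $r\equiv1$. So $b$ is not constant. Let $x^*$ maximize $b$. By (A.8), a positively weighted average of $r_{txy}$ over $x$ equals one. Hence $r_{tx^*y}>1$ for all $t,y$.

The $2K$ equations (A.8) are therefore nontrivial, and they involve disjoint sets of variables. Their rank is $2K$. This exceeds $J+K$ when $K>J$, as required under Assumption 2.

Under Assumption 3, let $z$ be the number of levels $x$ at which $r_{txy}=1$ for all $t,y$. Consider a linear relation among the $2K+J$ equations, with coefficients $\xi_{ty}$ for (A.8) and $\zeta_x$ for (A.9). It must satisfy
$$\xi_{ty}+(2t-1)\zeta_x=0\qquad\text{whenever }r_{txy}\ne1 .$$
Taking $x=x^*$ expresses every $\xi_{ty}$ through $\zeta_{x^*}$. Then $\zeta_x=\zeta_{x^*}$ outside the $z$ exceptional levels. The relations thus form a space of dimension at most $1+z$, and the rank is at least $2K+J-1-z$.

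If $z=0$, this rank exceeds $J+K$, because $K\ge2$. If $z>0$, then $a^tc_y$ is constant in $(t,y)$. So $r$ depends on $x$ only and equals one at $z$ levels. Such arrays form a set of dimension $J-z$, which is again less than the rank. In both designs, the exceptional $m$ form a null cone.

It remains to pass from $m$ to the parameters. In either design, the map $\phi$ from the parameters to $m/m_{+++}$ is real analytic on a connected open set. Its image has interior points in the simplex. To see this, take any positive $m$ with $m_{1x+}>m_{0x+}$ for all $x$, and set
$$
a>\max_x\frac{m_{1x+}}{m_{0x+}},\qquad b_x=\frac{m_{0x+}-m_{1x+}/a}{m_{1x+}-m_{0x+}}>0 .
$$
Give mass $m_{txy}$ to the cell $(t,x,y)$ with $M=1$, and mass $m_{txy}/(a^tb_x)$ to the cell with $M=0$. The two arms then have equal total mass at each $x$. After normalization, this distribution satisfies mechanism 4 and Assumption 3, and hence also Assumption 2. Its image under $\phi$ is $m/m_{+++}$.

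By Sard's theorem, the derivative of $\phi$ is surjective at some point. By analyticity, it is surjective outside a closed null set. On the complement of that set, $\phi$ is a submersion, so preimages of null sets are null. The parameter values at which identification fails therefore form a null set. $\square$

*Proof of Corollary 1.* By Theorems 1 and 3, the map $F$ in (A.7) has exactly one zero in the interior of $\Sigma$. Its derivative there is nonsingular, because the arms are ordered. It has no zero on the boundary, because all $d_x\ne0$.

The map is jointly continuous in $b$ and the positive observed table, and $\Sigma$ is compact. So for nearby tables, all zeros lie near the true one. By the implicit function theorem, there is then exactly one zero, and it is a smooth function of the table.

The fitted distribution reproduces the sample proportions exactly, so it maximizes the multinomial likelihood. The central limit theorem and the delta method complete the proof. $\square$
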